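# The Morse Index of a Stationary Plateau in Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting hidden neurons turns a stationary point of a two-layer network into an affine plateau, on which local minima and saddles can coexist. Earlier work determines the type of each point of the plateau. We ask for the type of the plateau as a whole, in the sense of Morse theory. For a nondegenerate stationary point whose split neurons have nonsingular inner Hessians, we compute all critical groups of the plateau. Splitting a neuron into $k$ copies multiplies their total rank by $2^k-1$, $1$ or $3^k-2^k$, according as its inner Hessian is positive definite, negative definite or indefinite. Each added neuron raises the homological index by exactly one, except in the negative definite case, where it raises it by the input dimension. The plateau changes the homology of the full sublevel sets at every width. Finally, for activations such as tanh and almost all labels, every change of homology above the optimal loss recurs at the next width, at the same loss value and one degree higher.

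## 1 Introduction

Neural networks are trained by minimizing nonconvex losses, and wider networks tend to be easier to train. One explanation is topological. The sublevel sets of a narrow network may fall into many components, whereas sufficiently wide networks have no bad basins or valleys [12, 13, 14]. These results do not say what becomes of a basin when neurons are added.

Neuron splitting lets us follow a single stationary point across widths. One copies a hidden neuron, the *parent*, and divides its output weight among the copies, the *daughters*. The possible divisions form an affine *plateau* of stationary points [2]. Ding, Li and Sun [1] classify the points of this plateau using the parent's *inner Hessian*. When the original point is a local minimum, a definite inner Hessian produces both local minima and saddles, and an indefinite one produces only saddles.

An ordinary stationary point has a global role as well as a local type. If it is nondegenerate of index $\iota$, it attaches one $\iota$-dimensional cell to the sublevel set below it. A plateau is unbounded and its Hessian changes rank along it, so this rule does not apply. Its minima and saddles might even cancel and leave the sublevel sets unchanged. We therefore ask: *what does a plateau attach?*

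**Our contributions: the Morse theory of split plateaus.** Let $d$ be the input dimension.

- We compute every critical group of the plateau, for any number of parents and daughters. The answer depends only on the original index, the numbers of daughters, and the signatures of the inner Hessians (Theorem 1).
- We show that the rest of the landscape cannot cancel the plateau of a single parent within a range of loss values independent of the width (Theorem 2).
- For the usual activations, one finite set of loss values contains all changes of sublevel homology at all widths. For odd activations and almost all labels, each change above the optimal loss recurs at the next width, one degree higher (Theorem 3). This includes changes caused by degenerate stationary points or by behavior at infinity.

These results give an *index-shift law*. After $e$ splittings, a local minimum has become a stationary set of homological index at least $e$. It no longer creates a component of the sublevel set, but it still changes the higher homology. The pointwise classification is a poor guide to this index. The negative definite plateau contains local minima, yet for $d\ge2$ it has the highest index of the three types.

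Technically, we replace the output weights by a dual variable, the residual. Once the residual is fixed, the neurons decouple, and each must lie in the zero set of one function on $\mathbb R^d$. Adding a neuron then adds a factor to a Cartesian product.

## 2 Related Works

**Neuron splitting and stationary plateaus.** Fukumizu and Amari [2] introduced the plateau and the matrix that governs it, for two daughters. The closest work to ours is [1], which classifies its points for any number of daughters; see also [3, 4]. Zhang et al. [5] show that embedding in a wider network cannot decrease the number of negative Hessian eigenvalues. Branches of saddles are studied in [6], and channels running to infinity alongside a plateau in [7]. Splitting has recently been used to propagate local minima of ReLU networks [8, 9], and it underlies methods for growing networks [10, 11]. To our knowledge, the homology attached by a plateau has not been computed before.

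**Topology of sublevel sets.** The results in [12, 13, 14] concern connected components. Barannikov et al. [15] compute barcodes of local minima numerically, and Bucarelli et al. [16] give upper bounds on Betti numbers. We obtain exact groups and relate them across widths.

**Methods.** Eliminating the output weights is the variable projection of Golub and Pereyra [17]. Studying a solution set through an incidence set of multipliers and Alexander duality is an idea from the topology of quadratic inequalities [18]. Critical groups [19] and stratified Morse theory [21] are classical, and Lemma 3 is an elementary form of the Thom–Sebastiani principle.

## 3 Preliminaries

### 3.1 Network Settings

Fix inputs $x^{(1)},\dots,x^{(n)}\in\mathbb R^d$ and labels $y\in\mathbb R^n$. The activation $\sigma$ is $C^\infty$, except in Theorem 3 and Lemma 1. Put $z(w)=(\sigma(w^\top x^{(1)}),\dots,\sigma(w^\top x^{(n)}))$. The loss at width $m$ and its sublevel sets are
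$$
L_m(v,W)=\frac12\Big\|\sum_{j=1}^m v_jz(w_j)-y\Big\|^2,\qquad \Theta_m^a=\{L_m<a\}.
$$
For $\rho\in\mathbb R^n$, define
$$
g_\rho(w)=\langle\rho,z(w)\rangle .
$$
If $\rho=\sum_jv_jz(w_j)-y$ is the residual, then $\partial L_m/\partial v_j=g_\rho(w_j)$ and $\partial L_m/\partial w_j=v_j\nabla g_\rho(w_j)$. The *inner Hessian* of neuron $j$ is $H_j^{\rm in}=v_j\nabla^2g_\rho(w_j)$.

### 3.2 Neuron Splitting

Let $\underline\theta=(\underline v,\underline W)$ be a stationary point of $L_r$, with loss $c$ and residual $\rho^*$. Choose integers $k_1,\dots,k_r\ge1$ with sum $m$. The set of parents is $S=\{i:k_i\ge2\}$. Let $W^*$ list each $\underline w_i$ exactly $k_i$ times. The *plateau* is
$$
\mathcal P=\Big\{(v,W^*):\ \sum_{j=1}^{k_i}v_{ij}=\underline v_i\ \text{ for all } i\Big\}.
$$
The plateau of [1] is the case of one parent.

**Assumption 1.** All $\underline v_i$ are nonzero, the Hessian of $L_r$ at $\underline\theta$ is nonsingular, and the inner Hessian of every parent is nonsingular.

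Let $\iota$ be the number of negative eigenvalues of the Hessian of $L_r$ at $\underline\theta$. Let $p_i$ and $q_i$ count the positive and negative eigenvalues of the inner Hessian of parent $i$, so that $p_i+q_i=d$.

### 3.3 Critical Groups

Homology has integer coefficients. Define the *tube* and the *descent set* of the plateau by
$$
\mathcal T_\delta=\{(v,W):\|W-W^*\|_F<\delta\},\qquad \mathcal D_\delta=\mathcal T_\delta\cap\Theta_m^c .
$$

**Definition 1.** The *critical groups* of $\mathcal P$ are
$$
M_j(\mathcal P)=\varprojlim_{\delta\to0}H_j(\mathcal T_\delta,\mathcal D_\delta).
$$
Its *Morse polynomial* is $P(t)=\sum_j\operatorname{rank}M_j(\mathcal P)\,t^j$. Its *index* is the least $j$ with $M_j(\mathcal P)\ne0$.

Since the tube is contractible, $H_j(\mathcal T_\delta,\mathcal D_\delta)=\widetilde H_{j-1}(\mathcal D_\delta)$. When nothing is split, Theorem 1 gives $P(t)=t^\iota$, so this extends the usual Morse index.

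## 4 Main Results

### 4.1 The Homology of a Plateau

For $p+q=d$, define
$$
F_{p,q,k}(t)=
\begin{cases}
t^{-1}\big[(t+t^d)^k-t^{dk}\big], & q=0,\\[2pt]
t^{d(k-1)}, & p=0,\\[2pt]
t^{-q}\big[(t+t^p+t^q)^k-(t+t^p)^k\big], & p,q\ge1 .
\end{cases}
$$

**Theorem 1.** *Under Assumption 1, the critical groups of $\mathcal P$ are free abelian, and*
$$
P(t)=t^\iota\prod_{i\in S}F_{p_i,q_i,k_i}(t).
$$
*If $\sigma$ is real analytic, then $\widetilde H_{j-1}(\mathcal D_\delta)\cong M_j(\mathcal P)$ for all sufficiently small $\delta$.*

The index is therefore at least $\iota+m-r$, with equality if no parent has a negative definite inner Hessian. Table 1 compares this with the pointwise classification.

| Inner Hessian | Splitting coefficients giving local minima [1] | Index | Total rank |
|---|---|---|---|
| Positive definite | all positive | $k-1$ | $2^k-1$ |
| Negative definite | one positive, the rest negative | $d(k-1)$ | $1$ |
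| Indefinite | none | $k-1$ | $3^k-2^k$ |

*Table 1: Splitting one neuron of a nondegenerate local minimum into $k$ daughters.*

When $m>r$, the constant term of $P$ vanishes. For analytic $\sigma$, the number of components of $\mathcal D_\delta$ is then one more than the coefficient of $t$. This counts the ways to leave the plateau downhill.

**Corollary 1.** *Let $\sigma$ be real analytic, let Assumption 1 hold with $m>r$, and let $\delta$ be small.*

1. *If $\iota+m-r\ge2$, then $\mathcal D_\delta$ is connected.*
2. *If $\iota=0$, $m=r+1$ and $d\ge2$, then $\mathcal D_\delta$ has two components in the positive definite case, one in the negative definite case, and three if $p,q\ge2$.*

Thus, with one extra neuron, different splitting rules such as those of [10, 11] can select different local exits. With two extra neurons, all nearby descents enter the same component of $\Theta_m^c$.

### 4.2 Sublevel Sets under Widening

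Fix $\varepsilon>0$. For small $\delta$, the inclusion $\mathcal T_\delta\cap\Theta_m^{c+\varepsilon}\subset\mathcal T_\delta$ is a homotopy equivalence (Section 5.1). Inclusions therefore define a map
$$
\alpha_\varepsilon:\ M_j(\mathcal P)\longrightarrow H_j(\Theta_m^{c+\varepsilon},\Theta_m^c).
$$

**Theorem 2.** *Let Assumption 1 hold with one parent. There is $\varepsilon_0>0$, independent of $m$, such that for all $m>r$ and $0<\varepsilon\le\varepsilon_0$:*

1. *If the parent's inner Hessian is definite, then $\alpha_\varepsilon$ is injective in every degree.*
2. *If it is indefinite, then the image of $\alpha_\varepsilon$ in degree $\iota+m-r$ contains an element of infinite order.*

*In particular, the inclusion $\Theta_m^c\subset\Theta_m^{c+\varepsilon}$ is not a homotopy equivalence for any $m>r$.*

In the indefinite case we do not claim that all the local classes survive.

Our last result needs no nondegeneracy. Call $\sigma$ *tame* if it is continuous and definable in an o-minimal expansion of the real field [22, 24]. Examples are tanh, arctan, erf, the logistic function, softplus and GELU. The first three are odd.

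**Theorem 3.** *Let $\sigma$ be tame, and fix the inputs.*

1. *For every $y$ there is a finite set $\Sigma\subset\mathbb R$, independent of $m$, such that $H_*(\Theta_m^b,\Theta_m^a)=0$ whenever $a<b$ and $[a,b)\cap\Sigma=\varnothing$. Hence, for every level $c$, the group*
$$
G_j(m,c)=H_j(\Theta_m^{c+\varepsilon},\Theta_m^c)
$$
*does not depend on $\varepsilon$ once $\varepsilon>0$ is small.*

2. *Suppose $\sigma$ is odd. For almost every $y$, every $c>\inf_m\inf L_m$, and all $j$ and $m$, there is a surjection*
$$
G_{j+1}(m+1,c)\longrightarrow G_j(m,c).
$$

## 5 Proof Idea: A Perspective of Duality

### 5.1 Eliminating the output weights

Let $\ell_m(W)=\min_vL_m(v,W)$ and $U^a=\{\ell_m<a\}$. The projection $\Theta_m^a\to U^a$ has nonempty convex fibers. Since $\Theta_m^a$ is open, $U^a$ is open and the projection has locally constant sections. A partition of unity combines them into a global section, onto which $\Theta_m^a$ retracts linearly. The projection is thus a homotopy equivalence, and remains one over any open subset of $U^a$. This justifies the definition of $\alpha_\varepsilon$, because $W^*\in U^{c+\varepsilon}$.

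### 5.2 Passing to the residual

Define
$$
D(\rho)=\tfrac12\|y\|^2-\tfrac12\|\rho+y\|^2,\qquad
I_m=\{(\rho,W):g_\rho(w_1)=\dots=g_\rho(w_m)=0\}.
$$
For $(\rho,W)\in I_m$, expanding the square gives
$$
L_m(v,W)-D(\rho)=\frac12\Big\|\sum_jv_jz(w_j)-y-\rho\Big\|^2. \tag{1}
$$
Hence $\ell_m(W)$ is the maximum of $D$ on the fiber of $I_m$ over $W$. The unique maximizer is the least-squares residual $\rho(W)$.

We write $H_c^*$ for compactly supported sheaf cohomology of locally compact Hausdorff spaces, and call a space *negligible* if its $H_c^*$ vanishes. We use the Künneth formula and the following standard facts [20].

- **(F1)** For $N$ open in $E$, there is a long exact sequence $\cdots\to H_c^h(N)\to H_c^h(E)\to H_c^h(E\setminus N)\to H_c^{h+1}(N)\to\cdots$. The first map is extension by zero and the second is restriction.
- **(F2)** Every product $E\times[0,\infty)$ is negligible.
- **(F3)** (Alexander duality.) If $U\subset\mathbb R^N$ is open and $A$ is closed in $U$, then $H_j(U,U\setminus A)\cong H_c^{N-j}(A)$, naturally under open inclusions.
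- **(F4)** (Vietoris–Begle.) A proper surjection with compact convex fibers induces an isomorphism on $H_c^*$.

**Lemma 1.** *Let $\sigma$ be continuous, let $O\subset\mathbb R^{md}$ be open, and let $a<b\le\infty$. With a subscript $O$ denoting the condition $W\in O$,*
$$
H_j\big((\Theta_m^b)_O,(\Theta_m^a)_O\big)\cong H_c^{md-j}\big((I_m)_O\cap\{a\le D<b\}\big).
$$
*Enlarging $O$ or $b$ corresponds to extension by zero.*

The fiber of $I_m$ over $\rho$ is the $m$-th power of the zero set $\{g_\rho=0\}$. For $\rho$ near $\rho^*$, this zero set looks near each parent like a quadric with the signature of the inner Hessian. That observation leads to Theorems 1 and 2. When $g_\rho$ takes both signs, its zero set separates $\mathbb R^d$ and so carries a class of degree $d-1$. This class produces the shift in Theorem 3.

## 6 Proof of Theorems

All lemmas are proved in Appendix A.

### 6.1 Proof of Theorem 1

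For $i\in S$, let $Q_i(u)=\|u_+\|^2-\|u_-\|^2$ on $\mathbb R^{p_i}\times\mathbb R^{q_i}$.

**Lemma 2.** *There are a form $Q_0(\xi)=\|\xi_+\|^2-\|\xi_-\|^2$ and a number $\eta_0>0$, which depend on $\underline\theta$ and $S$ but not otherwise on the $k_i$, with the following properties. The dimension of $\xi_+$ is*
$$
p_0=rd-\iota-\sum_{i\in S}p_i .
$$
*An open neighborhood of $(\rho^*,W^*)$ in $I_m$ is homeomorphic to the part of the cone*
$$
\mathcal K=\{(\xi,(u_{ij})):\ Q_i(u_{i1})=\dots=Q_i(u_{ik_i})\text{ for all } i\in S\}
$$
*where $\|\xi\|<\eta_0$ and all $\|u_{ij}\|<\eta_0$. The point $(\rho^*,W^*)$ corresponds to the origin, and*
$$
D=c+Q_0(\xi)+\sum_{i\in S}Q_i(u_{i1}).
$$

Define the closed cones
$$
C=\mathcal K\cap\Big\{Q_0(\xi)+\sum_{i\in S}Q_i(u_{i1})\ge0\Big\},\qquad
\Gamma=\{\xi_-=0\}\times\prod_{i\in S}Y_i\subset C,
$$
where $Y_i=\{(u_{i1},\dots,u_{ik_i}):Q_i(u_{i1})=\dots=Q_i(u_{ik_i})\ge0\}$.

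**Lemma 3.** *The restriction $H_c^*(C)\to H_c^*(\Gamma)$ is an isomorphism.*

**Lemma 4.** *The groups $H_c^*(Y_i)$ are free. Writing $(p,q,k)=(p_i,q_i,k_i)$, their Poincaré polynomial is*
$$
R_i(s)=
\begin{cases}
s\big[(1+s^{d-1})^k-1\big], & q=0,\\
1, & p=0,\\
(s^p+s^q+s^{d-1})^k-(s^q+s^{d-1})^k, & p,q\ge1 .
\end{cases}
$$

By Lemma 1 with $b=\infty$,
$$
H_j(\mathcal T_\delta,\mathcal D_\delta)\cong H_c^{md-j}(N_\delta),\qquad
N_\delta=I_m\cap\{D\ge c,\ \|W-W^*\|_F<\delta\}.
$$
Stationarity and convexity in $v$ give $\ell_m(W^*)=c$. By (1), the only point of $I_m\cap\{D\ge c\}$ over $W^*$ is $(\rho^*,W^*)$. Since $\{D\ge c\}\subset\mathbb R^n$ is compact, the sets $N_\delta$ form a neighborhood basis of this point in $I_m\cap\{D\ge c\}$.

By Lemma 2, so do the intersections $C_\eta$ of $C$ with open balls of small radius $\eta$. The set $C\setminus C_\eta$ is a product with $[\eta,\infty)$. So extension by zero $H_c^*(C_\eta)\to H_c^*(C)$ is an isomorphism, by (F1) and (F2). The two neighborhood bases give the same inverse limit, and therefore
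$$
M_j(\mathcal P)\cong H_c^{md-j}(C_\eta)\cong H_c^{md-j}(\Gamma). \tag{2}
$$
By Lemma 4 and the Künneth formula, these groups are free, and
$$
P(t)=t^{md-p_0}\prod_{i\in S}R_i(1/t)=t^\iota\prod_{i\in S}t^{(k_i-1)d+p_i}R_i(1/t).
$$
In each of the three cases, the factor indexed by $i$ equals $F_{p_i,q_i,k_i}(t)$.

Suppose now that $\sigma$ is analytic. Inside a closed ball around $W^*$, the set $\{\ell_m\ge c\}$ is the projection of a compact semianalytic set. It is thus subanalytic, and its intersections with small balls about $W^*$ are cones, compatibly with the balls [22]. By Section 5.1, the inclusions among the $\mathcal D_\delta$ are homotopy equivalences for small $\delta$. ∎

### 6.2 Proof of Theorem 2

Under (2) and Lemma 1, $\alpha_\varepsilon$ is extension by zero from a small $C_\eta$ to
$$
E=I_m\cap\{c\le D<c+\varepsilon\}.
$$
Take the parent to be neuron $r$.

**Part I: Definite inner Hessian.** Choose $\varepsilon_0<\eta_0^2$. On $\Gamma$, the formula of Lemma 2 reads
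$$
D-c=\|\xi\|^2+\|u_{rj}\|^2\qquad\text{for every } j .
$$
In the negative definite case this holds because all $u_{rj}$ vanish on $\Gamma$. Hence $\Gamma\cap\{D\le c+\varepsilon\}$ is a compact subset of the chart, and $\Gamma_\varepsilon=\Gamma\cap\{D<c+\varepsilon\}$ is closed in $E$.

The composite of $\alpha_\varepsilon$ with restriction to $\Gamma_\varepsilon$ equals
$$
H_c^*(C_\eta)\longrightarrow H_c^*(C_\eta\cap\Gamma)\longrightarrow H_c^*(\Gamma_\varepsilon).
$$
The first map is an isomorphism by Lemma 3 and radial rescaling. The second is one because both sets are truncations of the cone $\Gamma$, with negligible complements. So $\alpha_\varepsilon$ is injective.

**Part II: Indefinite inner Hessian.** By Step 1 of Appendix A.2, $\ell_r$ has a nondegenerate critical point of index $\iota$ at $\underline W$. Choose Morse coordinates $\zeta=(\zeta_-,\zeta_+)$ on a neighborhood $O$ of $\underline W$, so that
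$$
\ell_r=c-\|\zeta_-\|^2+\|\zeta_+\|^2
$$
and the least-squares residual $\rho(\zeta)$ is continuous. Choose $\varepsilon_0$ so that the chart contains the closed ball $\|\zeta\|^2\le\varepsilon_0$. Put $\nu=\iota+m-r$ and define
$$
\Psi:O\times\mathbb R^{(m-r)d}\to\mathbb R^\nu,\qquad
\Psi(\zeta,w_{r+1},\dots,w_m)=\big(\zeta_-,\,g_{\rho(\zeta)}(w_{r+1}),\dots,g_{\rho(\zeta)}(w_m)\big).
$$
Where $\Psi=0$, the additional features are orthogonal to $\rho(\zeta)$, so $\ell_m=c+\|\zeta_+\|^2$. It follows that $K=\Psi^{-1}(0)\cap U^{c+\varepsilon}$ is closed in $U^{c+\varepsilon}$ and disjoint from $U^c$. Excision and $\Psi$ give a homomorphism
$$
\beta:H_\nu(U^{c+\varepsilon},U^c)\to H_\nu(U^{c+\varepsilon},U^{c+\varepsilon}\setminus K)\to H_\nu(\mathbb R^\nu,\mathbb R^\nu\setminus0)=\mathbb Z .
$$

Since the inner Hessian is indefinite, there is a segment $\gamma:[-1,1]\to\mathbb R^d$, arbitrarily close to $\underline w_r$, with
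$$
g_{\rho^*}(\gamma(-1))<0<g_{\rho^*}(\gamma(1)).
$$
Choose $\kappa>0$ so small that these signs persist for $\rho(\zeta_-,0)$ when $\|\zeta_-\|\le\kappa$. Consider the $\nu$-cell
$$
e(\zeta_-,s)=\big((\zeta_-,0),\gamma(s_1),\dots,\gamma(s_{m-r})\big),\qquad \|\zeta_-\|\le\kappa,\quad s\in[-1,1]^{m-r}.
$$
On this cell, $\ell_m\le c-\|\zeta_-\|^2$. The inequality is strict if some $s_j=\pm1$, because that feature is not orthogonal to the residual. So the boundary of the cell lies in $U^c$.

The linear homotopy from $\Psi\circ e$ to the identity has no zero on the boundary. Hence $\beta[e]=1$. The cell can be placed in any ball around $W^*$, and $N_\delta\subset C_\eta$ for small $\delta$. Its class therefore lies in the image of $\alpha_\varepsilon$. ∎

### 6.3 Proof of Theorem 3

We use the following results [21, 22].

- A continuous definable map is trivial over each piece of some finite definable partition of its target (Hardt's theorem).
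- Such a partition can be refined to a finite definable $C^3$ Whitney stratification.
- A definable $C^1$ function on a definable manifold has finitely many critical values.
- A proper smooth function on a Whitney stratified set that is submersive on each stratum over an open interval is trivial over that interval, compatibly with the strata (Thom's isotopy lemma).

**Part I: Finitely many levels.** Apply the first two results to the projection $I_1\to\mathbb R^n$. We obtain a stratification of $\mathbb R^n$, independent of $y$ and $m$, such that $I_1$ is a product $A\times Z_A$ over each stratum $A$. Then $I_m$ is the product $A\times Z_A^m$ over $A$.

Let $\Sigma$ be the finite set of critical values of $D$ on the strata. Suppose $[a,b)$ misses $\Sigma$. Then so does an open interval containing $[a,b)$. Since $D$ is proper, each $A\cap\{a\le D<b\}$ is a product with $[a,b)$. The part of $I_m$ above it is negligible by (F2). Adding the strata in order of dimension and using (F1), we find that $I_m\cap\{a\le D<b\}$ is negligible. Lemma 1 gives the first claim.

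**Part II: The shift.** For almost every $y$, the squared distance to $-y$ has only nondegenerate critical points on each stratum [23, Theorem 6.6]. Fix such a $y$. The critical points of $D$ on each stratum form a discrete definable set, which is finite.

Let $V$ be a union of small disjoint open balls centered at the critical points of level $c$. For small radii, $\partial V$ is transverse to every stratum $A$ and to the regular part of $A\cap\{D=c\}$. This is because the distance to a center has finitely many critical values on each of these manifolds. The sets $A\setminus\overline V$ and $A\cap\partial V$ then form a Whitney stratification of $\mathbb R^n\setminus V$, on which $c$ is a regular value of $D$.

For small $\varepsilon$, the argument of Part I shows that the part of $I_m\cap\{c\le D<c+\varepsilon\}$ with $\rho\notin V$ is negligible. Therefore
$$
G_j(m,c)\cong H_c^{md-j}(E_m),\qquad E_m=I_m\cap\{c\le D<c+\varepsilon,\ \rho\in V\}. \tag{3}
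$$
These groups are direct sums over the balls, so we may assume that $V$ is one ball, with center $\rho_0$.

If $g_{\rho_0}$ vanished identically, (1) would give $L_m\ge c$ at every width, contrary to hypothesis. Since $g_{\rho_0}$ is odd, it takes both signs. Taking $V$ small, we can find open balls $B_\pm\subset\mathbb R^d$ with $\pm g_\rho>0$ on $B_\pm$ for all $\rho\in V$.

The space $E_{m+1}$ is the closed subset $\{g_\rho(w)=0\}$ of $E_m\times\mathbb R^d$. Its complement is the disjoint union of the open sets $E^\pm=\{\pm g_\rho(w)>0\}$. By (F1), the sequence
$$
H_c^{h+d-1}(E_{m+1})\xrightarrow{(\partial_+,\partial_-)}H_c^{h+d}(E^+)\oplus H_c^{h+d}(E^-)\xrightarrow{\,i_++i_-\,}H_c^{h+d}(E_m\times\mathbb R^d)\cong H_c^h(E_m)
$$
is exact. Each $i_\pm$ is onto, because $E^\pm$ contains $E_m\times B_\pm$, from which extension by zero is an isomorphism.

Given $\omega\in H_c^h(E_m)$, choose $\omega_\pm$ with $i_\pm\omega_\pm=\pm\omega$. By exactness, $(\omega_+,\omega_-)$ lies in the image of $(\partial_+,\partial_-)$. So $i_+\partial_+$ is onto. Take $h=md-j$. Then $h+d-1=(m+1)d-(j+1)$, and (3) gives the required surjection. ∎

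## A Proof of Lemmas

### A.1 Proof of Lemma 1

All sets are taken over $O$. By Section 5.1 and (F3),
$$
H_j(\Theta_m^b,\Theta_m^a)\cong H_j(U^b,U^a)\cong H_c^{md-j}(\{a\le\ell_m<b\}).
$$
The projection $I_m\cap\{D\ge a\}\to\{\ell_m\ge a\}$ is onto by (1). It is proper, and each fiber is the intersection of a closed ball with a linear subspace. By (F4), we may replace $\{a\le\ell_m<b\}$ by its preimage
$$
N=I_m\cap\{D\ge a,\ \ell_m<b\}.
$$
Since $D\le\ell_m$ on $I_m$, this is an open subset of $I_m\cap\{a\le D<b\}$. Its complement there is
$$
\big(I_m\cap\{D\ge a,\ \ell_m\ge b\}\big)\setminus\big(I_m\cap\{D\ge b\}\big).
$$
Both sets in this difference project properly onto $\{\ell_m\ge b\}$ with compact convex fibers. By (F4), restriction from the first to the second is an isomorphism, so the difference is negligible. Now (F1) gives the stated isomorphism. Each step commutes with the open inclusions obtained by enlarging $O$ or $b$. ∎

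### A.2 Proof of Lemma 2

**Step 1: The narrow network.** Since $\underline v_i\ne0$, both $g_{\rho^*}$ and its gradient vanish at every $\underline w_i$. The vectors $z(\underline w_i)$ are linearly independent. Otherwise, moving $\underline v$ along a linear relation would give a line of stationary points, contradicting nonsingularity of the Hessian.

Near $\underline W$, the optimal output weights $v(W)$, the residual $\rho(W)$ and the function $\ell_r$ are therefore smooth. Moreover, $L_r-\ell_r$ is a positive definite quadratic form in $v-v(W)$. Hence $\ell_r$ has a nondegenerate critical point of index $\iota$ at $\underline W$.

Over this neighborhood, $I_r$ is a vector bundle, and (1) gives $D=\ell_r(W)-\frac12\|\rho-\rho(W)\|^2$. So $D$ has a nondegenerate critical point on $I_r$ at $(\rho^*,\underline W)$, with $rd-\iota$ positive directions.

**Step 2: Coordinates near a parent.** For $i\in S$, the function $\underline v_ig_{\rho^*}$ has a nondegenerate critical point of value zero and signature $(p_i,q_i)$ at $\underline w_i$. The Morse lemma with parameters gives a smooth local change of coordinates $(\rho,w)\mapsto(\rho,u)$ in which
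$$
\underline v_i\,g_\rho(w)=Q_i(u)-\tau_i(\rho).
$$
Here $-\tau_i(\rho)$ is the critical value of $\underline v_ig_\rho$ near $\underline w_i$. Thus $\tau_i(\rho^*)=0$ and $\nabla\tau_i(\rho^*)=-\underline v_iz(\underline w_i)$.

**Step 3: Coordinates for the remaining variables.** Let
$$
\mathcal M=\{(\rho,(w_l)_{l\notin S}):\ g_\rho(w_l)=0\text{ for } l\notin S\}.
$$
At the base point, the differential of constraint $l$ is $\langle z(\underline w_l),d\rho\rangle$. By Step 1, $\mathcal M$ is a manifold near this point, and the $d\tau_i$ are independent on its tangent space. Complete the $\tau_i$ to coordinates $(\tau,\xi)$ centered at the base point.

Since $\nabla D(\rho^*)=-\sum_{i=1}^r\underline v_iz(\underline w_i)$, we have $dD=\sum_{i\in S}d\tau_i$ on that tangent space. Hence
$$
D(\tau,\xi)=D(0,\xi)+\sum_{i\in S}a_i(\tau,\xi)\,\tau_i,
$$
with $a_i$ smooth and $a_i(0,0)=1$. Replace $\tau_i$ by $a_i\tau_i$, and the coordinate $u$ at parent $i$ by $\sqrt{a_i}\,u$. The constraint on a daughter of $i$ is still $Q_i(u)=\tau_i$, and now $D=D(0,\xi)+\sum_i\tau_i$.

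**Step 4: Adding the daughters.** Use one copy $u_{ij}$ of the coordinate $u$ for each daughter, and eliminate $\tau_i=Q_i(u_{i1})$. This identifies $I_m$ locally with $\mathcal K$, with
$$
D=D(0,\xi)+\sum_{i\in S}Q_i(u_{i1}).
$$
The same charts serve for every number of daughters, which gives a common $\eta_0$.

With one copy per parent, this formula describes $D$ on $I_r$. Comparing with Step 1, $D(0,\xi)$ has a nondegenerate critical point at $0$ with $rd-\iota-\sum_ip_i$ positive directions. The Morse lemma in $\xi$ turns it into $c+Q_0(\xi)$. ∎

### A.3 Proof of Lemma 3

Let $f$ and $f'$ be continuous functions on two closed cones, both homogeneous of degree two. The complement of $\{f\ge0\}\times\{f'\ge0\}$ in $\{f+f'\ge0\}$ consists of two disjoint relatively open pieces. One is $\{f<0,\ f'\ge-f\}$. It is homeomorphic to $\{f<0\}\times\{f'=1\}\times[1,\infty)$ through
$$
(x,x',s)\mapsto\big(x,\ s\sqrt{-f(x)}\,x'\big).
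$$
The other piece is symmetric. By (F2), both are negligible, and they remain so after taking a product with any locally compact space.

Applying this repeatedly shows that restriction from $C$ to $\{Q_0\ge0\}\times\prod_iY_i$ is an isomorphism. Finally,
$$
\{Q_0\ge0\}\setminus\{\xi_-=0\}=\{0<\|\xi_-\|\le\|\xi_+\|\}
$$
is empty or a product with $[1,\infty)$. So the further restriction to $\Gamma$ is also an isomorphism. ∎

### A.4 Proof of Lemma 4

Drop the index $i$. If $p=0$, then $Y$ is a point. Suppose $p\ge1$, and put $Z_0=\{Q=0\}$ and $Z_1=S^{p-1}\times\mathbb R^q$. The map
$$
[0,\infty)\times Z_1^k\to Y,\qquad \big(\tau,(\omega_j,b_j)_j\big)\mapsto\Big(\sqrt{\tau+\|b_j\|^2}\,\omega_j,\ b_j\Big)_j
$$
is proper. It sends $\{\tau>0\}$ homeomorphically onto $Y\setminus Z_0^k$. At $\tau=0$ it is the $k$-th power of the map $\varphi:Z_1\to Z_0$ that collapses $S^{p-1}\times\{0\}$ to the origin. Its domain is negligible, so naturality of (F1) gives an exact sequence
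$$
\cdots\to H_c^h(Y)\to H_c^h(Z_0^k)\xrightarrow{(\varphi^k)^*}H_c^h(Z_1^k)\to H_c^{h+1}(Y)\to\cdots .
$$

If $q=0$, then $Z_0$ is a point and $Z_1=S^{d-1}$. The map $(\varphi^k)^*$ is split injective. Its cokernel, shifted by one degree, is free with polynomial $s[(1+s^{d-1})^k-1]$.

If $q\ge1$, then $H_c^*(Z_1)$ is free with polynomial $s^q+s^{d-1}$. In the one-point compactification $Z_1^+$, the sphere $S^{p-1}\times\{0\}$ is null-homotopic, since it can be slid to infinity along a ray in $\mathbb R^q$. Collapsing it gives $Z_0^+\simeq Z_1^+\vee S^p$, with $\varphi$ corresponding to the inclusion of the first summand. Thus $\varphi^*$ is split surjective, with kernel $\mathbb Z$ in degree $p$. By the Künneth formula, $(\varphi^k)^*$ is split surjective too. Its kernel $H_c^*(Y)$ is free with polynomial
$$
(s^p+s^q+s^{d-1})^k-(s^q+s^{d-1})^k. \qquad ∎
$$
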